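# First Entry Times for Target Learning With Stochastic Binary Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner searches for a target $V$ by setting thresholds and observing on which side of each one a Gaussian perturbation of $V$ falls. We ask how long it takes for the estimate to come within $\varepsilon$ of $V$ for the first time. For the moment-matching learner of Chakraborty, Das and Magdon-Ismail, this time has an explicit limit law on the scale $\varepsilon^{-4/5}$, and its mean is asymptotic to a constant times $\varepsilon^{-7/5}$. For exact Bayesian inference from unthresholded signals, the corresponding orders are $\varepsilon^{-2/3}$ and $\varepsilon^{-4/3}$. We find the constants in closed form. The binary learner is thus slower by an unbounded factor. The cause is that its consecutive steps have almost equal length: perturbing the reported estimate by at most one step reduces the factor to exactly $(\pi/2)^{2/3}$ in the limit.

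## 1 INTRODUCTION

In pricing, dose finding and one-bit sensing, a learner chooses a level and is told only whether a noisy quantity exceeded it. Chakraborty et al. [2011] study this problem under Gaussian noise. Their learner keeps a Gaussian belief, queries at its mean, and updates by matching moments. They evaluate it by simulating the first time its estimate lies in $[V-\varepsilon,V+\varepsilon]$, and find that the average is close to that of a learner who sees the signals before thresholding. Their theorems concern other quantities, namely the bias and the first crossing of $V-\varepsilon$. A crossing need not be an entry, since the estimate can jump over the interval. How does the entry time actually scale, and do the two learners stay within a constant factor of each other?

Most of the literature concerns the error at a fixed time. The moment-matching recursion is a Robbins–Monro procedure, and it also appears in Joseph [2004] and Ribeiro et al. [2006]. The best asymptotic variance obtainable from adaptive one-bit signals is $\pi/2$ times that of the sample mean [Kipnis and Duchi, 2022]. Hjort and Fenstad [1992] show that the *last* time a regular estimator is more than $\varepsilon$ from its target is of order $\varepsilon^{-2}$. These results do not resolve the first entry, which typically occurs while the standard error is still much larger than $\varepsilon$.

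The closest work is in probability and number theory. Pène et al. [2013] obtain limit laws for the time at which a random walk with i.i.d. jumps hits a small fixed interval. Our unthresholded problem is a variant with a widening interval. Bettin et al. [2018] and Klurman et al. [2026] prove fine local estimates for random harmonic sums $\sum\pm1/j$. The small-scale lemma of the latter paper uses more than $s^{2/3}$ terms with indices of order $s$. Our binary problem is governed by shorter sums, for which the Gaussian local approximation is false.

**Contributions** We determine the limit law of the entry time and the asymptotics of its mean for three learners.

| Learner | Scale of limit law | Mean (constants rounded) |
|---|---|---|
| Exact inference, unthresholded signals | $\varepsilon^{-2/3}$ | $0.745\,\varepsilon^{-4/3}$ |
| Moment matching, binary signals | $\varepsilon^{-4/5}$ | $1.13\,\varepsilon^{-7/5}$ |
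| Moment matching, dithered report | $\varepsilon^{-2/3}$ | $1.01\,\varepsilon^{-4/3}$ |

The second row is the main result. The constants do not depend on the prior variance or, outside a countable set, on the target. We also show that the best order of the mean over all learners is $\varepsilon^{-2/3}$, and that binary signals suffice to attain it.

## 2 THE LEARNING PROBLEM

At step $t=0,1,\ldots$ the learner chooses $\theta_t$ and receives
$$x_t=\operatorname{sign}(V+z_t-\theta_t),$$
where the $z_t$ are independent standard normal variables. Its prior is Gaussian with mean $0$ and variance $\rho_0^2>0$.

**The Entry Time.** If $\hat V_t$ is the estimate reported after $t$ signals, the entry time is
$$\tau=\min\{t\ge0:|\hat V_t-V|\le\varepsilon\}.$$
We fix $\rho_0$ and let $\varepsilon\to0$. The target is fixed unless we say that it is drawn from the prior.

**Notation.** Put $a=\sqrt{2/\pi}$. We write $\Phi$ for the standard normal CDF and $\varphi_r$ for the centered normal density of variance $r$, so that $\varphi_r(0)=(2\pi r)^{-1/2}$. The positive constants $c,C$ may change from line to line and do not depend on $V$ or $\varepsilon$. The symbol $C_V$ denotes a constant of the form $Ce^{C|V|}$. Any such constant is integrable under the prior.

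### 2.1 A Family of Limit Laws

For $\gamma,\kappa>0$, consider the equation
$$u(r)=\varphi_r(0)-\kappa\int_0^r\varphi_{r-q}(0)\,q^\gamma u(q)\,dq. \tag{1}$$
Set $\beta=\gamma+\frac12$. Iterating (1) gives
$$u(r)=\sum_{k\ge0}(-1)^kb_kr^{\beta k-1/2},\qquad b_0=\frac1{\sqrt{2\pi}},\qquad \frac{b_k}{b_{k-1}}=\frac{\kappa\,\Gamma(\beta k)}{\sqrt2\,\Gamma(\beta k+\frac12)}. \tag{2}$$
Any nonnegative solution equals this series almost everywhere. Indeed, it is at most $\varphi_r(0)$, so the remainder after $k$ iterations is at most $b_kr^{\beta k-1/2}\to0$.

We need the pairs $(\gamma,\kappa)=(1,2)$ and $(\frac13,\kappa_*)$, where
$$\kappa_*=\frac{6^{1/3}\sqrt\pi\,\Gamma(5/6)}{2\sqrt3\,\Gamma(4/3)^2}\approx1.316.$$
The proofs in Section 4 show that $\kappa r^\gamma u(r)$ is a probability density on $(0,\infty)$ in both cases. Let $\zeta_1$ and $\zeta_{1/3}$ have these densities, and let $K_1$ and $K_{1/3}$ be the corresponding values of $\int_0^\infty u$. One can think of $\zeta_\gamma$ as the lifetime of a Brownian motion killed at rate $\kappa r^\gamma$ per unit of local time at zero, though we do not use this description.

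**Lemma 1.** *We have $K_1=6^{-1/3}\Gamma(2/3)\approx0.745$. With $\omega=25\kappa_*/(36\sqrt2)$,*
$$K_{1/3}=\frac{3\sqrt{2\pi}\;\omega^{-3/5}}{5\sin(3\pi/5)}\cdot\frac{\Gamma(\frac{11}5)\Gamma(\frac56)\Gamma(\frac53)\Gamma(\frac52)}{\Gamma(\frac85)\Gamma(\frac{14}5)\Gamma(\frac13)\Gamma(\frac76)}\approx0.824.$$

**Proof.** The products in (2) telescope, because $\frac12=\beta-1$ in the first case and $\frac12=3\beta-2$ in the second. We get $b_k=b(k)$, where, respectively,
$$b(z)=b_0\Big(\frac3{\sqrt2}\Big)^z\frac{\Gamma(z+\frac43)\Gamma(\beta)}{\Gamma(\frac43)\Gamma(\beta z+\beta)},\qquad b(z)=b_0\,\omega^z\frac{\Gamma(z+\frac85)\Gamma(z+\frac{14}5)}{\Gamma(\frac85)\Gamma(\frac{14}5)}\prod_{j=1}^3\frac{\Gamma(j\beta)}{\Gamma(\beta z+j\beta)}.$$
We apply Ramanujan's master theorem [Hardy, 1940, Ch. XI]. It states that if $b$ is analytic on $\operatorname{Re}z\ge-\delta$, with $0<\delta<1$, and $|b(z)|\le Ce^{P\operatorname{Re}z+A|\operatorname{Im}z|}$ there for some $P$ and some $A<\pi$, then
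$$\int_0^\infty x^{h-1}\sum_k b(k)(-x)^k\,dx=\frac{\pi\, b(-h)}{\sin\pi h}\qquad(0<h<\delta).$$
By Stirling's formula, both of our functions qualify with $\delta=0.9$ and any $A\in(\pi/4,\pi)$. Substituting $x=r^\beta$ gives $\int_0^\infty u=\pi b(-h)/(\beta\sin\pi h)$ with $h=1/(2\beta)$. This yields the stated values. ∎

### 2.2 The Unthresholded Benchmark

A learner who observes $V+z_t$ can report the exact posterior mean,
$$\hat V_t=\frac{\sum_{j<t}(V+z_j)}{t+\rho_0^{-2}}.$$

**Theorem 1.** *For this learner and every $V\ne0$,*
$$\varepsilon^{2/3}\tau\Rightarrow\zeta_1\qquad\text{and}\qquad\mathbb E\tau\sim K_1\,\varepsilon^{-4/3}.$$
*Both statements also hold when $V$ is drawn from the prior.*

We prove this in Section 4, after the harder binary case.

## 3 THE ALGORITHM

**Moment Matching.** The learner starts from $\mu_0=0$, sets $\theta_t=\hat V_t=\mu_t$, and updates
$$\mu_{t+1}=\mu_t+\eta_tx_t,\qquad\eta_t=\frac{a\rho_t^2}{\sqrt{1+\rho_t^2}},\qquad\rho_{t+1}^2=\rho_t^2-\eta_t^2. \tag{3}$$
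This is the entire algorithm of Chakraborty et al. [2011] when $\rho_0$ is below their switch-over value, as it is in their experiment on the dependence on $\varepsilon$. We analyze (3) for every $\rho_0$. We do not analyze the truncation phase that they add for wide priors.

**Step Sizes.** With $\lambda_t=\rho_t^{-2}$, (3) gives
$$\lambda_{t+1}-\lambda_t=\frac{a^2\lambda_t}{\lambda_t+1-a^2},\qquad\eta_t=\frac a{\sqrt{\lambda_t(\lambda_t+1)}}.$$
Thus $\lambda_t\ge ct$, and then $\lambda_{t+1}-\lambda_t=a^2+O(1/t)$. So $\eta_t$ is decreasing and
$$\frac1{\eta_{t+1}}-\frac1{\eta_t}=a+O(1/t),\qquad\text{whence}\qquad\frac1{\eta_t}=at+O(\log t). \tag{4}$$
We use nothing else about the steps. The results therefore also cover the classical efficient Robbins–Monro choice $\eta_t=1/(a(t+1))$.

**Dithered Reports.** The dithered learner uses the same thresholds and updates, but reports $\hat V_t=\mu_t+\eta_tU_t$. The $U_t$ are independent and uniform on $[-1,1]$.

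## 4 ANALYSIS

Let $\mathcal D$ be the countable set of values that the $\mu_t$ can take. A target in $\mathcal D$ is hit exactly with positive probability, so it must be excluded.

**Theorem 2.** *For the moment-matching learner and every $V\notin\mathcal D$,*
$$(a\varepsilon)^{4/5}\tau\Rightarrow\zeta_{1/3}\qquad\text{and}\qquad\mathbb E\tau\sim K_{1/3}\,(a\varepsilon)^{-7/5}.$$
*Both statements also hold when $V$ is drawn from the prior.*

Both exponents are worse than in Theorem 1. The next result shows that the loss of information in thresholding is not responsible.

**Theorem 3.** *(a) For the dithered learner, with $V$ fixed or drawn from the prior,*
$$(a\varepsilon)^{2/3}\tau\Rightarrow\zeta_1\qquad\text{and}\qquad\mathbb E\tau\sim K_1(a\varepsilon)^{-4/3}.$$
*(b) Let $V$ be drawn from the prior and let $\varepsilon$ be small. Every learner, even one with unthresholded signals, has $\mathbb E\tau\ge c\varepsilon^{-2/3}$. Some learner with binary signals has $\mathbb E\tau\le C\varepsilon^{-2/3}$.*

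Here is the intuition for Theorem 2. By time $t$, the expected number of visits to the target interval is of order $\varepsilon t^{3/2}$. A stretch of $n$ steps with equally many signs of each kind displaces the estimate by only about $n^{3/2}/t^2$. One visit is therefore followed by others for about $\ell=(\varepsilon t^2)^{2/3}$ steps, and visits come in clusters of size $\sqrt\ell$. The first cluster arrives when $\varepsilon t^{3/2}\approx\sqrt\ell$, that is, at $t\approx\varepsilon^{-4/5}$. With probability about $\varepsilon\sqrt t$, the estimate first leaves on an excursion of length $\varepsilon^{-2}$. Such excursions produce the mean $\varepsilon^{-7/5}$.

We now give the proofs. Let $e_t=V-\mu_t$, $S_t=ate_t$ and $m(y)=2\Phi(y)-1$. The error is a Markov chain with
$$e_{t+1}=e_t-\eta_tx_t,\qquad\mathbb E[x_t\mid e_t]=m(e_t).$$
We write $\Pr_{s,y}$ and $\mathbb E_{s,y}$ for the chain started from $e_s=y$. Throughout, $M$ is an arbitrary fixed number. Constants may depend on $M$ and on fixed test functions, and error terms are uniform over the stated ranges.

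### 4.1 Estimates for the Error Process

**Lemma 2.** *(a) $\mathbb Ee_t^4\le C_V/(t+1)^2$. If $(s+1)|y|\le M$, then $\mathbb E_{s,y}e_t^4\le C/(t+1)^2$ for $t\ge s$.*

*(b) The drifts $g_t=\mathbb E[S_{t+1}-S_t\mid e_t]$ satisfy $\sum_t\mathbb E|g_t|\le C_V$. As $T\to\infty$, for $s\le T$ and $(s+1)|y|\le M$,*
$$\mathbb E|S_T|=a\sqrt T+o(\sqrt T),\qquad\mathbb E_{s,y}|S_T|=a\sqrt{T-s}+o(\sqrt T). \tag{5}$$

**Proof.** (a) Comparing the Gaussian measures of a square and its inscribed disc gives $m(y)^2\ge1-e^{-y^2/2}$. Hence $m'\ge a(1-m^2)$, and $m(y)\ge\tanh(ay)$ for $y\ge0$.

The function $f(y)=\sinh^4(ay)$ therefore satisfies $mf'\ge4af$. Also $f''=a^2(12\sqrt f+16f)$. By Taylor's theorem, with $f$ on the right evaluated at $e_t$,
$$\mathbb E[f(e_{t+1})\mid e_t]\le(1-4a\eta_t)f+C\eta_t^2\big(f+\sqrt f+\eta_t^2\big)\le\Big(1-\frac3t\Big)f+\frac C{t^3}$$
for $t\ge t_0$. The last step uses $C\eta_t^2\sqrt f\le\frac a2\eta_tf+C'\eta_t^3$.

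Thus $v_t=t^2\mathbb Ef(e_t)$ obeys $v_{t+1}\le(1-1/t)v_t+C/t$, so $v_t\le\max(v_s,C)$ for $t\ge s\ge t_0$. The first $t_0$ steps move the chain a bounded distance, and $f(y)\ge a^4y^4$. This proves (a).

(b) We have $g_t=ae_t-a(t+1)\eta_tm(e_t)$. By (4),
$$|g_t|\le C\Big(|e_t|\frac{\log(t+2)}{t+1}+|e_t|^3\Big).$$
By (a), the expectations are summable under both initial conditions. After the drifts are removed, $S_t$ is a martingale with bounded increments and conditional variances $1+O(\log(t+2)/(t+1)+e_t^2)$. The martingale central limit theorem and the $L^2$ bound give (5) along any sequence with $T-s\to\infty$. When $T-s$ stays bounded, (5) is immediate. ∎

The next lemma replaces the signals by fair coins. Let $W$ be distributed as $\sum_{j=s}^{t-1}\pm\eta_j$ with independent fair signs.

**Lemma 3.** *Let $s<t\le Ms$ and $sy^2\le\log s$. Let $F$ take values in $[0,1]$ and vanish outside $[-M/s,M/s]$. As $s\to\infty$,*
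$$\mathbb E_{s,y}F(e_t)=(1+o(1))\sqrt{t/s}\;e^{a^2sy^2/2}\;\mathbb EF(y-W)+O(s^{-10}).$$

**Proof.** The likelihood ratio of the signals with respect to fair signs is $D=\prod_{j=s}^{t-1}2\Phi(x_je_j)$. Let $A$ be the event that $|e_j|\le s^{-2/5}$ for $s\le j\le t$.

If $A$ fails, there is a time interval on which $e_j$ keeps one sign and $|e_j|$ grows by at least $s^{-2/5}/2$. Under either law the drift never points away from zero, so the martingale part moves at least this far. Since $\sum_{j\ge s}\eta_j^2\le C/s$, Azuma's inequality and a union bound over intervals give $\Pr(A^c)\le Cs^2e^{-cs^{1/5}}$ under both laws.

On $A$,
$$\log D=a\sum_jx_je_j-\frac{a^2}2\sum_je_j^2+O(s^{-1/5}).$$
Now $x_je_j=(e_j^2-e_{j+1}^2)/(2\eta_j)+\eta_j/2$. Summing by parts,
$$\sum_{j=s}^{t-1}x_je_j=\frac{e_s^2}{2\eta_s}-\frac{e_t^2}{2\eta_t}+\frac12\sum_{j=s+1}^te_j^2\Big(\frac1{\eta_j}-\frac1{\eta_{j-1}}\Big)+\frac12\sum_{j=s}^{t-1}\eta_j.$$
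By (4), the two sums of squares cancel in $\log D$ up to $o(1)$. Hence, on $A$,
$$\log D=\tfrac12a^2(sy^2-te_t^2)+\tfrac12\log(t/s)+o(1).$$
On the support of $F$ we have $te_t^2=o(1)$, and the lemma follows. ∎

Call $w$ a *test function* if it is continuous, nonnegative and supported in $[-1,1]$. Define
$$Gw(x)=\int w(z)|x-z|^{-2/3}\,dz,\qquad c_0=\frac{\sqrt3\,\Gamma(4/3)}{6^{1/3}\pi}.$$
Part (c) of the next lemma describes the clusters.

**Lemma 4.** *Let $s\to\infty$ with $s^{-3/2}\le\varepsilon\le M/s$. Let $s<t\le Ms$ and $n=t-s$, and let $w$ be a test function.*

*(a) If $sy^2\le\log s$, then*
$$\Pr\nolimits_{s,y}(|e_t|\le\varepsilon)\le Ce^{a^2sy^2/2}\Big[\frac{\varepsilon s}{\sqrt n}+\min\Big(\frac1{\sqrt n},\frac{\varepsilon s^2}{n^2}\Big)\Big].$$

*(b) If $sy^2\le M$ and $n^3/s^2\to\infty$, then*
$$\mathbb E_{s,y}w(e_t/\varepsilon)=a\varepsilon t\,\varphi_n(asy)\int w+o(\varepsilon s/\sqrt n).$$
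*This also holds when $w$ is the indicator of $[-1,1]$.*

*(c) If $|y|\le\varepsilon\le s^{-6/5}$, then*
$$\sum_{0\le n\le s^{3/4}}\mathbb E_{s,y}w(e_{s+n}/\varepsilon)=(a\varepsilon s^2)^{1/3}\big(c_0Gw(y/\varepsilon)+o(1)\big).$$

**Proof.** Part (a) is trivial for $n=1$, so assume $n\ge2$. We first bound the characteristic function $\chi(\xi)=\prod_j\cos(\xi\eta_j)$ of $W$ for $0<|\xi|\le B/\varepsilon$, where $B$ is fixed.

Put $d=|\xi|/s^2=o(1)$. By (4), the phases $\xi\eta_j$ are monotone, with consecutive gaps between $cd$ and $Cd$. Let $h=\min(\lfloor n/2\rfloor,\lfloor1/(Cd)\rfloor)$. Two phases whose indices differ by $h$ are then at a distance between $c\min(nd,1)$ and $1$. Apply $\sin^2\alpha+\sin^2\alpha'\ge\frac12\sin^2(\alpha-\alpha')$ to the $n-h\ge n/2$ such pairs. This gives
$$\sum_j\sin^2(\xi\eta_j)\ge cn\min(1,n^2d^2).$$
Moreover, $\sin^2(\xi\eta_s)\le2\sin^2(\xi\eta_j)+C\min(1,n^2d^2)$ for every $j$. Since $|\cos\alpha|\le e^{-\sin^2\alpha/2}$, we obtain
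$$|\chi(\xi)|\le e^{-cn\sin^2(\xi\eta_s)}\big(e^{-cn^3\xi^2/s^4}+e^{-cn}\big). \tag{6}$$

Split $[-B/\varepsilon,B/\varepsilon]$ into the pieces $I_k$ on which $|\xi\eta_s-k\pi|\le\pi/2$. At most $C/(\varepsilon s)$ pieces with $k\ne0$ are nonempty. By (6),
$$\int_{I_k}|\chi|\le\frac{Cs}{\sqrt n}\big(e^{-ck^2n^3/s^2}+e^{-cn}\big).$$
Summing over $k$ and using $\varepsilon s^2\ge1$,
$$\varepsilon\int_{I_0}|\chi|\le\frac{C\varepsilon s}{\sqrt n},\qquad\varepsilon\sum_{k\ne0}\int_{I_k}|\chi|\le C\min\Big(\frac1{\sqrt n},\frac{\varepsilon s^2}{n^2}\Big). \tag{7}$$
If $v$ is continuous and integrable, with Fourier transform $\hat v$ supported in $[-B,B]$, then
$$\mathbb Ev\Big(\frac{y-W}\varepsilon\Big)=\frac\varepsilon{2\pi}\int\hat v(\varepsilon\xi)e^{i\xi y}\chi(\xi)\,d\xi.$$

(a) Choose such a $v$ above the indicator of $[-1,1]$, and apply (7) and Lemma 3.

(b) The variance of $W$ is $(1+o(1))\sigma^2$, where $\sigma^2=n/(a^2st)$. Also $\varepsilon/\sigma\to0$. By (7), the pieces with $k\ne0$ contribute $o(\varepsilon/\sigma)$.

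After rescaling, $\chi(\xi/\sigma)\to e^{-\xi^2/2}$, and (6) dominates this function by $2e^{-c\xi^2}$ on $\sigma I_0$. So, uniformly in $y$,
$$\mathbb Ev\Big(\frac{y-W}\varepsilon\Big)=\varepsilon\varphi_{\sigma^2}(y)\int v+o(\varepsilon/\sigma).$$
Every compactly supported Riemann integrable function lies between two such functions $v$ whose integrals are arbitrarily close. (Use step functions and the Beurling–Selberg majorants and minorants of intervals [Vaaler, 1985].) Hence the formula holds for $w$. Now apply Lemma 3 and the identity
$$\sqrt{t/s}\;e^{a^2sy^2/2}\varphi_{\sigma^2}(y)=at\,\varphi_n(asy).$$

(c) Let $\ell=(a\varepsilon s^2)^{2/3}$, so that $cs^{1/3}\le\ell\le s^{8/15}$. Fix $R>1$. By (a), the terms with $n\notin[\ell/R,R\ell]$ contribute at most
$$C\big(1+\varepsilon s^{11/8}+\sqrt{\ell/R}\big)=C\sqrt{\ell/R}+o(\sqrt\ell).$$
For the remaining terms, the factor in Lemma 3 is $1+o(1)$. Let $X_k$ be the sum of the first $k$ fair signs in $W$. Summation by parts gives
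$$W=\eta_{s+n}X_n+\sum_{k=1}^n(\eta_{s+k-1}-\eta_{s+k})X_k.$$
Outside an event of probability at most $2ne^{-n^{0.2}/2}$, all $|X_k|$ are at most $n^{0.6}$. The last sum is then $O(\ell^{1.6}/s^2)=o(1/s)$. Since $\varepsilon=o(1/s)$, the inequality $|y-W|\le\varepsilon$ forces $X_n=0$.

By (4), $\eta_{s+k-1}-\eta_{s+k}=(1+O(\ell/s))/(as^2)$. So when $X_n=0$,
$$W/\varepsilon=\ell^{-3/2}\sum_kX_k+O(\ell^{1.1}/s),$$
and the error tends to zero.

For even $n$, $\Pr(X_n=0)\sim2\varphi_n(0)$. Given $X_n=0$, the area $\sum_kX_k$ is an affine function of the sum of the positions of the $n/2$ plus signs, which is Wilcoxon's rank-sum statistic. The area has mean $0$ and variance $n^2(n+1)/12$, and is asymptotically normal [Mann and Whitney, 1947].

The translates of $w$ are equicontinuous. Therefore, uniformly in $y$, the remaining terms sum to
$$\sqrt\ell\,\Big(\int_{1/R}^R\varphi_r(0)\int w(y/\varepsilon-z)\,\varphi_{r^3/12}(z)\,dz\,dr+o(1)\Big).$$
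Let $R\to\infty$ and use
$$\int_0^\infty\varphi_r(0)\varphi_{r^3/12}(z)\,dr=\frac{\sqrt3}\pi\int_0^\infty r^{-2}e^{-6z^2/r^3}\,dr=c_0|z|^{-2/3}.\qquad∎$$

We record two consequences of (a). For $\varepsilon$ as in Lemma 4, $sy^2\le M$ and $1\le L\le Ms$,
$$\sum_{0\le n\le L}\Pr\nolimits_{s,y}(|e_{s+n}|\le\varepsilon)\le C\big(\varepsilon s\sqrt L+(\varepsilon s^2)^{1/3}\big), \tag{8}$$
$$\sum_{0\le n\le L}\Pr\nolimits_{s,y}(|e_{s+n}|\le2\eta_s)\le C\sqrt L. \tag{9}$$

### 4.2 The Moment-Matching Learner

Set $N=(a\varepsilon)^{-4/5}$. Note that $a\varepsilon N^{3/2}=(a\varepsilon N^2)^{1/3}=N^{1/4}$.

**Lemma 5.** *(a) If $V\notin\mathcal D$, then $\lim_{\delta\to0}\limsup_{\varepsilon\to0}\Pr(\tau\le\delta N)=0$.*

*(b) Let $\varepsilon$ be small, $s\ge N$ and $|y|\le\eta_s$. Under $\Pr_{s,y}$, the chain visits $[-\varepsilon,\varepsilon]$ during $[s,s+N]$ with probability at least $c$.*

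**Proof.** (a) Let $T_0$ be a large power of two. Since $V\notin\mathcal D$, we have $\tau\ge T_0$ once $\varepsilon$ is small. For each power of two $T\in[T_0,\delta N]$, put
$$\varepsilon_T=\max(\varepsilon,T^{-4/3}),\qquad p=\varepsilon_T^{2/3}T^{5/6}=\max\big(a^{-2/3}(T/N)^{5/6},\,T^{-1/18}\big).$$
We have $T^{-4/3}\le\varepsilon_T\le CT^{-5/4}$, so Lemma 4 applies with this tolerance at times of order $T$.

Let $s=T/2$ and $A=\{se_s^2\le\log(1/p)\}$, and note that $\log(1/p)\le\log s$. Lemma 2 gives $\Pr(A^c)\le C_V/\log^2(1/p)$.

Count the visits to $[-\varepsilon_T,\varepsilon_T]$ during $[T,3T]$. By Lemma 4(a), the expectation of this count on $A$ is at most $Cp^{-1/2}\varepsilon_TT^{3/2}$. By Lemma 4(c), a first visit during $[T,2T)$ makes its conditional expectation at least $c(\varepsilon_TT^2)^{1/3}$. Dividing,
$$\Pr(T\le\tau<2T)\le C\sqrt p+\frac{C_V}{\log^2(1/p)}\le\frac{C_V}{\log^2T}+\frac{C_V}{\log^2(N/T)}.$$
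The sum over $T$ is at most $C_V/\log T_0+C_V/\log(1/\delta)$, and $T_0$ is arbitrarily large.

(b) We may assume $\varepsilon<\eta_s$, so that $s^{-5/4}\le\varepsilon\le2/s$. For $N/2\le n\le N$ we then have $n^3/s^2\ge c\sqrt N$. By Lemma 4(b), the expected number of visits during $[s,s+N]$ is at least $c\varepsilon s\sqrt N$.

By (8), the conditional expectation given a first visit is at most $C(\varepsilon s\sqrt N+(\varepsilon s^2)^{1/3})$. This is at most $C\varepsilon s\sqrt N$ because $s\ge N$. Dividing proves the claim. ∎

**Proof of Theorem 2 (limit law).** We compute a weighted number of visits in two ways, directly and by conditioning on the first visit. Decompositions of this kind go back at least to Dvoretzky and Erdős [1951]. Choosing an equilibrium density as the weight is a classical device of potential theory.

Let $\psi\ge0$ be continuous and supported in $[1/M,M]$, and let $w$ be a test function. Define
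$$Z=N^{-1/4}\sum_t\psi(t/N)\,w(e_t/\varepsilon),\qquad H(q)=\int_q^\infty\psi(r)\,r\,\varphi_{r-q}(0)\,dr.$$
Under $\Pr_{s,y}$, the sum is over $t\ge s$. Applying (8) at the first visit to $[-\varepsilon,\varepsilon]$ during $[N/M,MN]$ shows that $\mathbb E_{s,y}Z\le C$ for every starting point.

First condition on $e_s$ at $s=\lceil\delta N\rceil$. By Lemma 2, $se_s^2\le\delta^{-1/2}$ except with probability at most $C_V\delta$. On that event Lemma 4(b) applies, and $|ase_s|/\sqrt N=O(\delta^{1/4})$. Letting $\varepsilon\to0$ and then $\delta\to0$ gives
$$\mathbb EZ\to H(0)\int w. \tag{10}$$

Next let $s=qN$ with $\delta\le q\le M$, and let $|y|\le\varepsilon$. Use Lemma 4(c) for the first $s^{3/4}$ steps and Lemma 4(b) for the rest. Uniformly in $q$ and $y$,
$$\mathbb E_{s,y}Z=c_0\,\psi(q)\,q^{2/3}\,Gw(y/\varepsilon)+H(q)\int w+o(1). \tag{11}$$
The terms of $Z$ before time $\tau$ vanish, so $\mathbb EZ$ is the average of $\mathbb E_{s,y}Z$ over $(s,y)=(\tau,e_\tau)$. By Lemma 5(a), the contribution of $\{\tau\le\delta N\}$ is negligible as $\delta\to0$.

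The law of $e_\tau$ is unknown, but we can remove it from (11) by our choice of $w$. For $0<\alpha<1$ and $|x|\le1$, an identity of Pólya and Szegő [1931] states that
$$\int_{-1}^1|x-z|^{-\alpha}(1-z^2)^{(\alpha-1)/2}\,dz=\frac\pi{\cos(\pi\alpha/2)}.$$
Thus $w_*(z)=(1-z^2)^{-1/6}$ has $Gw_*=2\pi$ on $[-1,1]$. Let test functions $w$ increase to $w_*$. By Dini's theorem, $Gw\to2\pi$ uniformly on $[-1,1]$. Also
$$\int w_*=\frac{\sqrt\pi\,\Gamma(5/6)}{\Gamma(4/3)}=2\pi c_0\kappa_*.$$

Let $\nu$ be any subsequential limit on $[0,\infty]$ of the laws of $\tau/N$. Lemma 5(a) gives $\nu(\{0\})=0$. Comparing (10) with (11), and then letting $w\uparrow w_*$, yields
$$\int\psi(q)q^{2/3}\,\nu(dq)=\kappa_*\Big(H(0)-\int H\,d\nu\Big)=\kappa_*\int\psi(r)\,r\,u(r)\,dr,$$
where $u(r)=\varphi_r(0)-\int_{(0,r)}\varphi_{r-q}(0)\,\nu(dq)$.

Since $\psi$ is arbitrary, $\nu(dr)=\kappa_*r^{1/3}u(r)\,dr$ on $(0,\infty)$. So $u$ is a nonnegative solution of (1) and is given by (2). It is integrable, because $u(r)\le\varphi_r(0)$ and $\nu$ is finite. Integrating its definition gives
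$$\int_0^Mu=a\sqrt M-a\int\sqrt{(M-q)_+}\;\nu(dq). \tag{12}$$
The right side is at least $a\sqrt M\,\nu(\{\infty\})$, so $\nu(\{\infty\})=0$. Every subsequential limit is therefore the law of $\zeta_{1/3}$. ∎

**Proof of Theorem 2 (mean).** The mean is much larger than $N$, so it cannot be read off from the limit law. We recover it from $\mathbb E|S_\tau|$ by a discrete form of Tanaka's formula.

By Lemma 2, $\Pr(\tau>t)\le\mathbb Ee_t^4/\varepsilon^4$ is summable, and
$$\mathbb E\big[|S_t|;\tau>t\big]\le at\,\mathbb Ee_t^4/\varepsilon^3\to0.$$
Hence $\mathbb E\tau<\infty$ and $\mathbb E|S_{\tau\wedge t}|\to\mathbb E|S_\tau|$. If $\tau\ge1$, then $\varepsilon-\eta_{\tau-1}\le|e_\tau|\le\varepsilon$. Consequently
$$\mathbb E|S_\tau|=a\varepsilon\,\mathbb E\tau+O(1). \tag{13}$$

Let $T=\lceil MN\rceil$ with $M\ge1$. If $|e_t|\ge\eta_t$, the next step cannot cross zero, so the conditional drift of $|S_t|$ is $\operatorname{sign}(e_t)g_t$. If $|e_t|<\eta_t$, call $t$ a *near time*. The increment of $|S_t|$ at a near time is bounded. Writing $J$ for the number of near times in $[T,\tau]$, Lemma 2(b) gives
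$$\big|\mathbb E|S_\tau|-\mathbb E|S_{\tau\wedge T}|\big|\le C\,\mathbb EJ+C_V.$$

Cover these near times by blocks $[s,s+N]$, starting each block at the first near time not yet covered. By Lemma 5(b), each block is the last with conditional probability at least $c$. The expected number of blocks is thus at most $\Pr(\tau\ge T)/c$. By (9), each block contains at most $C\sqrt N$ near times in conditional expectation. Therefore, with constants independent of $M$,
$$\big|\mathbb E|S_\tau|-\mathbb E|S_{\tau\wedge T}|\big|\le C\sqrt N\Pr(\tau\ge T)+C_V. \tag{14}$$

On $\{\tau\le T\}$ we have $|S_\tau|=O(1)$, so
$$\mathbb E|S_{\tau\wedge T}|=\mathbb E|S_T|-\mathbb E\big[|S_T|;\tau\le T\big]+O(1).$$
Apply (5) to the first term, and apply (5) at time $\tau$ to the second. The limit law and (12) give
$$\frac{\mathbb E|S_{\tau\wedge T}|}{\sqrt N}\to\int_0^Mu. \tag{15}$$
Combine (13)–(15), and let $\varepsilon\to0$ and then $M\to\infty$. We get $a\varepsilon\,\mathbb E\tau\sim K_{1/3}\sqrt N$, as claimed.

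Taking $M=1$ in (14) and using Lemma 2(a) also gives $\varepsilon\,\mathbb E\tau\le C_V\sqrt N$ for all $V$, once $\varepsilon$ is below a bound independent of $V$. Since $\mathcal D$ is countable, dominated convergence extends both conclusions to $V$ drawn from the prior. ∎

### 4.3 The Other Learners

The same argument applies to the other two learners, whose visits do not cluster. We verify the estimates that change.

**Proof of Theorem 1.** Now let $e_t=V-\hat V_t$, $N=\varepsilon^{-2/3}$ and
$$S_t=(t+\lambda_0)e_t=\lambda_0V-\sum_{j<t}z_j.$$
This is a Gaussian random walk. Clearly $\mathbb Ee_t^4\le C_V/(t+1)^2$, and $\mathbb E[|S_T|\mid S_s]=a\sqrt{T-s}+O(|S_s|)$ replaces (5).

Let $Y_t$ indicate the event $|S_t|\le\varepsilon(t+\lambda_0)$. For $t\ge1$ we have $\mathbb EY_t\le C\varepsilon\sqrt t$. Thus $\Pr(\tau\le\delta N)\le C\delta^{3/2}$ once $\varepsilon<|V|$.

Put $Z=\sum_t\psi(t/N)Y_t$. The Gaussian transition density gives, in place of (10) and (11),
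$$\mathbb EZ\to2H(0),\qquad\mathbb E[Z\mid\tau=qN,\,S_\tau]=\psi(q)+2H(q)+o(1). \tag{16}$$
As before, every limit satisfies $\nu(dr)=2r\,u(r)\,dr$ and has no mass at $0$ or $\infty$. So $\tau/N\Rightarrow\zeta_1$, and (15) follows as before.

For (14), call $t$ a near time if $|S_t|\le1$. With $z$ standard normal, the conditional drift of $|S_t|$ at $S_t=x$ is
$$2\,\mathbb E(z-|x|)_+\le2\varphi_1(x)\le C\Pr(|S_{t+1}|\le1\mid S_t=x).$$
So it is again enough to count near times in $[T,\tau]$. A block of $N$ steps contains $O(\sqrt N)$ of them in expectation.

The expected number of visits to $[-N^{-1/2},N^{-1/2}]$ in a block is at least $c$ from a near time, and at most $C$ from any starting point. Such a visit therefore occurs with probability at least $c$. After time $N$ it is an entry, because $\varepsilon N=N^{-1/2}$. This proves (14).

Finally, $\big||S_\tau|-\varepsilon\tau\big|\le C+|z_{\tau-1}|$ when $\tau\ge1$. The fourth moment bound gives $\mathbb E\tau\le C_V\varepsilon^{-2}$. By Wald's identity,
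$$\mathbb E\big[|z_{\tau-1}|;\tau\ge1\big]\le\Big(\mathbb E\sum_{j<\tau}z_j^8\Big)^{1/8}\le C_V\varepsilon^{-1/4}=o(\sqrt N).$$
This replaces (13), and gives $\varepsilon\,\mathbb E\tau\sim K_1\sqrt N$. The same bounds give $\varepsilon\,\mathbb E\tau\le C_V\sqrt N$, which allows averaging over the prior. ∎

**Proof of Theorem 3.** (a) Return to $e_t=V-\mu_t$ and $S_t=ate_t$, and set $N=(a\varepsilon)^{-2/3}$. Let $Y_t$ indicate a *hit*, that is, the event $|e_t-\eta_tU_t|\le\varepsilon$. Then
$$\frac\varepsilon{\eta_t}\mathbf 1\{|e_t|\le\eta_t-\varepsilon\}\le\mathbb E[Y_t\mid e_t]\le\frac\varepsilon{\eta_t}\mathbf 1\{|e_t|\le\eta_t+\varepsilon\}.$$
Apply Lemma 4 with the tolerances $\eta_t\pm\varepsilon$. For $sy^2\le M$, $s<t\le Ms$ and $\varepsilon\le\eta_t/2$, it gives
$$\mathbb E_{s,y}Y_t\le\frac{C\varepsilon s}{\sqrt n},\qquad\mathbb E_{s,y}Y_t=2a\varepsilon t\,\varphi_n(asy)+o\Big(\frac{\varepsilon s}{\sqrt n}\Big), \tag{17}$$
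the second estimate holding as $\varepsilon s\to0$ and $n^3/s^2\to\infty$.

Applying (9) on dyadic intervals shows that the expected number of $t\le T$ with $|e_t|\le2\eta_t$ is $O(\sqrt T)$. Hence $\Pr(\tau\le\delta N)\le C\varepsilon(\delta N)^{3/2}\le C\delta^{3/2}$. Repeating the derivation of (10) and (11) with (17) gives (16). So $\tau/N\Rightarrow\zeta_1$.

For the mean, we need the analogue of Lemma 5(b). Let $s\ge N$ and $|y|\le\eta_s$, and fix a small $\delta_0>0$. If $\varepsilon\ge\delta_0\eta_s$, there is a hit at time $s$ with probability at least $\delta_0/2$.

Otherwise $\varepsilon s\le2\delta_0$ and $N^3/s^2\ge1/(4\delta_0^2)$. For $\delta_0$ small enough, (17) shows that the expected number of hits in $[s,s+N]$ is at least $c\varepsilon s\sqrt N$. Given a first hit, it is at most $1+C\varepsilon s\sqrt N$. Since $\varepsilon s\sqrt N\ge1$, a hit has probability at least $c$.

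This gives (14), where each block is opened before $U_s$ is drawn. Next, $\varepsilon-2\eta_{\tau-1}\le|e_\tau|\le\varepsilon+\eta_\tau$ when $\tau\ge1$, and $\tau>t$ implies $|e_t|>\varepsilon/2$ for large $t$. So (13), (15) and the rest of the proof of Theorem 2 carry over.

(b) Given $t$ unthresholded signals, $V$ is Gaussian with variance $1/(t+\lambda_0)$. Binary signals can be computed from unthresholded ones. Every learner therefore has
$$\Pr(|\hat V_t-V|\le\varepsilon)\le a\varepsilon\sqrt{t+\lambda_0}.$$
A union bound gives $\Pr(\tau\le c\varepsilon^{-2/3})\le\frac12$, which proves the lower bound.

For the upper bound, run (3) and report $\mu_t+R_t/\sqrt{t+1}$, where the $R_t$ are independent standard Cauchy variables. Let $h=\min(1,\varepsilon\sqrt T)$. Given the errors, the reports at times $t\in[T,2T)$ hit independently, with probabilities at least $ch/(1+te_t^2)$.

Let $Q$ be the average of $te_t^2$ over these times. Lemma 2, averaged over the prior, gives $\mathbb EQ^2\le C$. By Jensen's inequality,
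$$\Pr(\tau\ge2T)\le\mathbb E\exp\Big(-\frac{chT}{1+Q}\Big)\le\frac C{(hT)^2}\le C\big(\varepsilon^{-2}T^{-3}+T^{-2}\big).$$
Summing over $T\ge\varepsilon^{-2/3}$ gives $\mathbb E\tau=O(\varepsilon^{-2/3})$. ∎

## 5 IMPLICATIONS FOR EXPERIMENTS

Theorems 1 and 2 apply to the experiment of Chakraborty et al. [2011] in which $V$ is drawn from the prior, $\rho_0=0.5$, and $\varepsilon$ varies. The ratio of the two mean entry times is asymptotic to
$$\Big(\frac\pi2\Big)^{7/10}\frac{K_{1/3}}{K_1}\,\varepsilon^{-1/15}\approx1.52\,\varepsilon^{-1/15}.$$
This expression doubles only when $\varepsilon$ shrinks by a factor of $2^{15}$, so it would look almost constant in a simulation. The ratio of the medians grows faster, as $\varepsilon^{-2/15}$. These are leading-order statements. We have not run simulations or bounded the rate of convergence.

The results do not conflict with the theorems of that paper, or with the efficiency of binary signals for squared error. They show that the entry time is sensitive to features that squared error does not detect. Dithering adds only $\eta_t^2/3=O(t^{-2})$ to the mean squared error, yet it changes both exponents.

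The entry times of the exact posterior mean under binary signals, and of learners with several thresholds, remain open.
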